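# Existence of Transparent Kernels under Location Models: Exact Efficiency in the Basu–Lindsay Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data and the model are smoothed by the same kernel, minimum divergence estimators are consistent at a fixed bandwidth. The smoothing leaves their efficiency unchanged if the kernel is transparent or, for the $S$-divergence with parameter $\alpha$, $\alpha$-transparent. Such kernels have been known only for a few exponential families at $\alpha=0$. We give a necessary and sufficient condition for their existence in a class of location models that includes the normal, logistic, Student and hyperbolic families. An analytic $\alpha$-transparent kernel exists if and only if $\alpha$ is not a positive integer and the real part of the model density vanishes somewhere in its strip of analyticity. The kernel can then be obtained by an arbitrarily small modification of a Gaussian kernel. This yields fully efficient minimum Hellinger distance estimators at a fixed bandwidth for the logistic model and for Student models with more than one degree of freedom. The Cauchy model has no transparent kernel of any kind.

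## 1 Introduction

Minimum divergence estimators can combine robustness with high, and sometimes full, efficiency; see Beran (1977), Simpson (1987) and Lindsay (1994). Under continuous models most of them need a kernel density estimate, and hence a bandwidth. Basu and Lindsay (1994) proposed applying the kernel to the model as well as to the data. Consistency then holds at any fixed bandwidth, but some efficiency is usually lost. They showed that none is lost if the kernel is *transparent*, and gave such kernels for the normal, gamma and Poisson models.

It has remained unclear which other models have transparent kernels. Al Mohamad (2015, 2016) points to the lack of any general construction as a drawback of the method. Seo and Lindsay (2013) show that efficiency can be high at a fixed bandwidth. Roy et al. (2026) use model smoothing for a very large class of divergences, while Hjort (2026) obtains full efficiency by replacing the kernel estimate with a wider parametric fit. For the $S$-divergence family, Ghosh and Basu (2017) introduced the corresponding notion of an *$\alpha$-transparent* kernel. Their only example was the Gaussian kernel under the normal model at $\alpha=0$, and they left existence open otherwise.

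In this article we solve the existence problem for a class of symmetric location models, for all $\alpha\ge0$. Corollary 1 gives the criterion stated in the abstract. Three consequences of our results are the following.

* The normal mean has a bounded $\alpha$-transparent kernel exactly when $\alpha\notin\{1,2,\dots\}$.
* Student's location model has a transparent kernel exactly when it has more than one degree of freedom.
* The logistic location model has a transparent kernel.

To our knowledge these include the first examples with $\alpha>0$ and the first outside exponential families.

Our kernels are not of convolution type, and for $\alpha>0$ we show that they cannot be. They use cosines with random frequency and phase, as in the random features of Rahimi and Recht (2007). Weighting frequencies so as to reproduce a score function goes back to the work of Feuerverger and McDunnough (1981) on the empirical characteristic function. Here the weights must be nonnegative and have finite total mass. We meet these constraints by using the nonlinearity of the divergence to move weight between frequencies.

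Section 2 contains the definitions and assumptions, and Section 3 an explicit special case. The general construction is in Section 4 and its converse in Section 5. Efficiency and breakdown are treated in Section 6, examples in Section 7, and remaining questions in Section 8.

## 2 The Smoothed Estimating Equation and $\alpha$-Transparent Kernels

Let $X_1,\dots,X_n$ be a random sample, modelled by $f_\theta(y)=f(y-\theta)$, $\theta\in\mathbb R$, with score $u_\theta$. A *kernel* is a measurable function $W(x,y)\ge0$, with $x$ in a $\sigma$-finite measure space $(\mathcal X,\nu)$, such that $\int W(x,y)\,\nu(dx)=1$ for every $y$. Put
$$
g_n^*(x)=\frac1n\sum_{i=1}^nW(x,X_i),\qquad f_\theta^*(x)=\int W(x,y)f_\theta(y)\,dy,\qquad \tilde u_\theta=\partial_\theta\log f_\theta^* .
$$
Points where $f_\theta^*=0$ are omitted from all integrals. Every space that we construct is standard Borel and nonatomic, and so is isomorphic to an interval with Lebesgue measure. Our kernels may therefore also be read as densities on the real line.

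With $A=1+\lambda(1-\alpha)$, the minimum $S^*$-divergence estimator of Ghosh and Basu (2017) solves
$$
\int\big\{(g_n^*)^A(f_\theta^*)^{1+\alpha-A}-(f_\theta^*)^{1+\alpha}\big\}\tilde u_\theta\,d\nu=0 .
$$
Its influence function at the model is determined by
$$
u_\theta^{\alpha*}(y)=\int\tilde u_\theta(x)f_\theta^*(x)^\alpha W(x,y)\,\nu(dx).
$$

**Definition 1.** The kernel is *$\alpha$-transparent* if
$$
u_\theta^{\alpha*}(y)=Mf_\theta(y)^\alpha u_\theta(y)+L\qquad\text{for all }\theta,y, \tag{1}
$$
where $M\ne0$ and $L$ do not depend on $y$. It is *transparent* if this holds with $\alpha=0$.

Our existence results have a constant $M>0$ and $L=0$. Our non-existence results allow $M$ and $L$ to be arbitrary functions of $\theta$. Both therefore apply to the definition of Ghosh and Basu.

Write $S_r=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$.

**Definition 2.** The kernel is *analytic* if it is bounded and, for some $\eta>0$, each $W(x,\cdot)$ extends holomorphically to $S_\eta$ with $\sup_{z\in S_\eta}\int|W(x,z)|\,\nu(dx)<\infty$.

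The Gaussian, logistic and Cauchy kernels are analytic.

Let $\Lambda(s)=(s^\alpha-1)/\alpha$, with $\Lambda=\log$ when $\alpha=0$. Put $\ell=\log f$ and $\rho=\Lambda(f)$, and let $\hat f$ be the characteristic function of $f$. We write $F\doteq G$ if $F-G$ is constant, and
$$
\mathcal CD(t)=\int_0^\infty(\cos\omega t-1)D(\omega)\,d\omega .
$$
Positive constants $c,C$ may change from line to line. The following assumptions are in force throughout.

**(A1)** $f(t)=\exp\{-\psi(t^2)\}$, where $\psi'$ is completely monotone on $(0,\infty)$.

**(A2)** $f$ is analytic at the origin.

Assumption (A1) says that the weight given to an observation in the likelihood equation is a completely monotone function of its squared residual. Since $f$ is even, $f_\theta(y)^\alpha u_\theta(y)=\rho'(\theta-y)$.

**Lemma 1.** *There is $R\in(0,\infty]$ such that the following hold.*

*(a) $\ell\doteq-\beta t^2+\mathcal Cm_0$, where $\beta\ge0$ and $m_0$ is nonincreasing, and positive unless $f$ is normal. For $\alpha>0$, $\rho\doteq\mathcal Cm_\alpha$ with $m_\alpha$ positive, nonincreasing and integrable. Also $\hat f>0$.*

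*(b) For every $\alpha\ge0$, $\rho$ is holomorphic in $S_R$ and in no wider strip. For $v<R$, both $m_\alpha(\omega)$ and $\hat f(\omega)$ are $O(e^{-v\omega})$ as $\omega\to\infty$.*

*(c) For $|v|<R$, $|f(t+iv)|\le f(t)f(iv)/f(0)$ and $\frac{d^2}{dv^2}\ell(iv)\ge-\ell''(0)>0$.*

**Proof:** We have $\psi(x)=\psi(0)+\beta x+\int(1-e^{-sx})\Pi(ds)$ for a measure $\Pi$ on $(0,\infty)$, and $e^{-\alpha\psi}$ is completely monotone (Schilling et al., 2012, Chapter 3). Thus $f^\alpha$ is a mixture of the functions $e^{-st^2}$, $s>0$. Part (a) follows from
$$
e^{-st^2}=\int_0^\infty\cos(\omega t)(\pi s)^{-1/2}e^{-\omega^2/(4s)}\,d\omega
$$
and $\hat f=\pi m_1$.

Hence $\{f/f(0)\}^\alpha$ is an infinitely divisible characteristic function with Lévy density $\alpha m_0(|\omega|)/2$. Let $R=\sup\{v:\int_1^\infty e^{v\omega}m_0\,d\omega<\infty\}$. We use two standard facts. An infinitely divisible law has the same finite exponential moments as the tail of its Lévy measure (Sato, 1999, Theorem 25.17). A characteristic function analytic at the origin is holomorphic in a strip, and its maximal strip is that of its finite exponential moments (Lukacs, 1970, Section 7.1). These give $R>0$ and the first claim of (b) for $\alpha>0$. For $\alpha=0$ use (a) and $f=e^\ell$. Monotonicity gives the pointwise bounds.

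Finally,
$$
\operatorname{Re}\ell(t+iv)-\ell(iv)=-\beta t^2-\int_0^\infty(1-\cos\omega t)\cosh(\omega v)\,m_0\,d\omega\le\ell(t)-\ell(0),
$$
and $\frac{d^2}{dv^2}\ell(iv)=2\beta+\int\omega^2\cosh(\omega v)\,m_0\,d\omega$. $\square$

Some results also need a tail condition, which we will mention when it is used.

**(A3)** Either $f$ is normal, or $(1+|z|^2)|\ell''(z)|$ is bounded on $S_v$ for each $v<R$ and $f(t)=O(|t|^{-1-\kappa})$ for some $\kappa\in(0,1)$.

Existence turns out to depend on the following condition.

**(Z)** $\operatorname{Re}f(z_0)=0$ for some $z_0\in S_R$.

## 3 Construction of the Kernels: Special Case (Normal Mean, $0<\alpha<1$)

If $\alpha>0$ and $W\le\bar W$, Hölder's inequality gives
$$
|\tilde u_\theta(x)|f_\theta^*(x)^\alpha\le\bar W^\alpha\,(E_\theta|u_\theta|^p)^{1/p},\qquad p=\max(1,1/\alpha). \tag{2}
$$
When this bound is finite, $u_\theta^{\alpha*}(y)$ is the $\theta$-derivative of $\int\Lambda(f_\theta^*(x))W(x,y)\,\nu(dx)$.

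Let $f$ be standard normal and $0<\alpha<1$. Take $x=(\omega,b)\in(0,\infty)\times[0,2\pi)$ and
$$
W(x,y)=1+\cos(\omega y+b),\qquad \nu(dx)=c\,\frac{e^{-\omega^2/(2\alpha)}}{J(e^{-\omega^2/2})}\,d\omega\,\frac{db}{2\pi},
$$
where $J(r)=(2\pi)^{-1}\int_0^{2\pi}\cos b\;\Lambda(1+r\cos b)\,db$. Since $J(r)\ge2^{\alpha-2}r$ and $\alpha<1$, we can choose $c$ so that $\nu$ is a probability measure. Then $f_\theta^*(x)=1+e^{-\omega^2/2}\cos(\omega\theta+b)$, and integration over $b$ gives
$$
\int\Lambda(f_\theta^*)W\,d\nu\doteq c\int_0^\infty e^{-\omega^2/(2\alpha)}\cos\omega(\theta-y)\,d\omega=c\sqrt{\pi\alpha/2}\;e^{-\alpha(\theta-y)^2/2}.
$$
Thus $W$ is $\alpha$-transparent.

For a general model the same recipe gives weights of order $m_\alpha/\hat f$. These may fail to be integrable at infinity, and for $\alpha=0$ the recipe always fails at the origin. The next section removes both obstacles.

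## 4 Construction of the Kernels: General Location Models

In this section $\alpha\notin\{1,2,\dots\}$ and (Z) holds. Fix $|\operatorname{Im}z_0|<v_0<v<R$ and define
$$
\|D\|=\int_0^1|D(\omega)|\,d\omega+\sup_{\omega\ge1}e^{v\omega}|D(\omega)| .
$$

A *block* is defined like a kernel, with two changes. Its *mass* $\int W(x,y)\,\nu(dx)$ may be any finite constant. Also, we require $u_\theta^{\alpha*}(y)=\Gamma'(\theta-y)$ for some function $\Gamma$, called its *contrast*. Rescaling $\nu$ rescales both mass and contrast, and both add under disjoint unions of the spaces $\mathcal X$. It is therefore enough to find an analytic block whose contrast is a positive multiple of $\rho$.

We use two types of block. A *convolution block* has $W=w(x-y)$ for an even density $w$. Its mass is one and its contrast is $w*\Lambda(w*f)$.

A *periodic block* is given by a positive trigonometric polynomial $P(b)=\sum_jP_je^{ij\cdot b}$ on a torus and a frequency vector $\xi$. Take $x=(b,s)$, with $b$ uniform on the torus and $s=\pm1$ equiprobable, and set $W=P(b+s\xi y)$. The mass is $P_0$, and $f_\theta^*=P^\xi(b+s\xi\theta)$, where
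$$
P^\xi(b)=\sum_jP_j\hat f(j\cdot\xi)e^{ij\cdot b},\qquad \min P\le P^\xi\le\max P .
$$
By orthogonality, each term $c\cos(j\cdot b+\phi)$ of $P$ contributes exactly
$$
c\,E_b\big[\cos(j\cdot b+\phi)\,\Lambda(P^\xi(b))\big]\cos(j\cdot\xi\,t) \tag{3}
$$
to the contrast. In particular, the contrast contains only frequencies that occur in the kernel.

We will mix periodic blocks with respect to finite measures, always with polynomials bounded away from zero and with $\sum|P_j|$ bounded. Contrasts may then be integrated. Such a mixture is analytic if its largest frequency has an exponential moment.

### 4.1 Periodic Blocks

**Lemma 2.** *Let $B<\infty$. There are $c,C>0$ such that, for $0<\omega\le B$:*

*(a) some periodic block has contrast $c_0\cos\omega t$ with $c_0\ge c$;*

*(b) for each $\xi\in[1,2]$, some periodic block has contrast $c_0\cos\omega t+c_1\cos\xi t+c_2\cos(\xi+\omega)t$, with $c_0\le-c$ and $|c_1|,|c_2|\le C$.*

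**Proof:** For (a) take $P=1+\frac12\cos b$ with frequency $\omega$. As $\Lambda'$ is bounded away from zero on $[\frac12,\frac32]$, (3) gives $c_0\ge c\hat f(\omega)$.

For (b) take the frequency vector $(\xi,\xi+\omega)$ and
$$
P=1+\epsilon\cos b_1+\epsilon\cos b_2+\delta\cos(b_2-b_1),\qquad \delta=\tfrac14(1-\alpha)\epsilon^2\hat f(\xi)\hat f(\xi+\omega).
$$
Insert $\Lambda(1+u)=u+\frac12(\alpha-1)u^2+O(u^3)$ in (3). Since $E_b[\cos(b_2-b_1)\cos b_1\cos b_2]=\frac14$, we get
$$
c_0=\delta\big\{\tfrac12\delta\hat f(\omega)-\delta+O(\epsilon^3)\big\}\le-\tfrac12\delta^2+O(\epsilon^5).
$$
Because $\alpha\neq1$, $|\delta|\ge c\epsilon^2$ uniformly in $\omega$ and $\xi$. A small fixed $\epsilon$ proves the claim. $\square$

Lemma 2(a) needs mass of order $1/\hat f(\omega)$ to produce $\cos\omega t$. The next lemma produces a high frequency as a harmonic of a low one. This needs exponentially less mass and allows either sign.

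**Lemma 3.** *There are $\xi_0,c,C>0$, an integer $N$ and $\omega_0\ge\max(1,\xi_0)$ with the following property. For $\omega\ge\omega_0$ and $k=\lfloor\omega/\xi_0\rfloor$, some periodic block with largest frequency $\omega$ has contrast*
$$
c_0\cos\omega t+\sum_{j=1}^Nc_j\cos(j\omega t/k),\qquad |c_0|\ge ce^{-v_0\omega},\quad|c_j|\le C .
$$
*The sign of $c_0$ may be prescribed.*

**Proof:** We first find a periodic mixture of the model with a complex zero. We may write $z_0=t_0+iv_1$ with $0<v_1<v_0$. The function $F(z)=f(z-t_0)+f(z+t_0)$ satisfies $F(iv_1)=2\operatorname{Re}f(z_0)=0$. With $\xi_0=2\pi/T$, its periodization is
$$
F_T(z)=\sum_{j\in\mathbb Z}F(z+jT)=\frac2T\sum_{j\in\mathbb Z}\cos(j\xi_0t_0)\hat f(j\xi_0)e^{ij\xi_0z}.
$$
By Lemma 1, both series converge locally uniformly in $S_R$, and $F_T\to F$ locally uniformly as $T\to\infty$.

For fixed $T$, consider
$$
p(b)=\delta+\frac2T\sum_{|j|\le N}\Big(1-\frac{|j|}{N+1}\Big)\cos(j\xi_0t_0)e^{ijb}.
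$$
Positivity of the Fejér kernel gives $p\ge\delta$. Also $p^{\xi_0}(\xi_0z)\to F_T(z)$ locally uniformly as $N\to\infty$ and $\delta\downarrow0$. By Hurwitz's theorem we can fix $T,N,\delta$ so that $g=p^{\xi_0}$ has a zero with imaginary part in $(0,\xi_0v_0)$.

Let $N$ now be the exact degree of $g$. The Fejér–Riesz factorization gives
$$
g(b)=C\prod_{j=1}^N|1-q_je^{ib}|^2,\qquad 1>|q_1|\ge\dots\ge|q_N|,\qquad|q_1|>e^{-\xi_0v_0}.
$$
Redefine $g$ by increasing $|q_1|$ slightly, so that it is strictly the largest. Let $p_\xi$ be the polynomial with coefficients $g_j/\hat f(j\xi)$, so that $(p_\xi)^\xi=g$. By continuity there is $\epsilon>0$ such that $p_\xi\ge2\epsilon$ for all $\xi$ near $\xi_0$.

Let $B_k$ be the coefficient of $e^{ikb}$ in $\Lambda(g)$. We claim that
$$
|B_k|\sim c\,k^{-1-\alpha}|q_1|^k\qquad(k\to\infty),\quad c>0. \tag{4}
$$
For $\alpha=0$ this follows from $B_k=-\sum_jq_j^k/k$.

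For $\alpha>0$ write $g^\alpha=(1-q_1\zeta)^\alpha H(\zeta)$ with $\zeta=e^{ib}$. The function $H=\sum H_j\zeta^j$ is holomorphic and zero-free near the annulus $1\le|\zeta|\le1/|q_1|$. Put $d_k=(-1)^k\binom\alpha k$. As $\alpha$ is not an integer, $k^{1+\alpha}d_k$ has a nonzero limit. Now
$$
\frac{\alpha B_k}{d_kq_1^k}=\sum_{j\le k}H_jq_1^{-j}\,\frac{d_{k-j}}{d_k}\longrightarrow H(1/q_1)\ne0 ,
$$
because $H_jq_1^{-j}$ decays geometrically in $|j|$ and $|d_{k-j}/d_k|\le C(1+|j|)^{1+\alpha}$. This proves (4).

For large $\omega$ we have $k>N$, the frequency $\xi=\omega/k$ is near $\xi_0$, and (4) gives $|B_k|\ge e^{-v_0\omega}$. Take $P=p_\xi+\epsilon\cos(kb+\phi)$ with frequency $\xi$. Then $P\geq\epsilon$ and $P^\xi=g+\epsilon\hat f(\omega)\cos(kb+\phi)$. By (3),
$$
c_0=\epsilon\operatorname{Re}(e^{-i\phi}B_k)+O(e^{-v\omega}).
$$
Choose $\phi$ so that $e^{-i\phi}B_k=\pm|B_k|$. The other coefficients are bounded, again by (3). $\square$

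**Lemma 4.** *There are a compact interval $I\subset(0,\infty)$ and a constant $K>0$ with the following property. Suppose $D_1\ge0$ is integrable with bounded support, and $D_1\ge K\|D_2\|$ on $I$. Then some analytic mixture of periodic blocks has contrast $\mathcal C(D_1+D_2)$. Its mass is bounded in terms of $D_1$ alone.*

**Proof:** We first produce $D_2$, and then cancel the unwanted terms using $D_1$.

For $\omega\ge\omega_0$, use the block of Lemma 3 with the sign of $D_2(\omega)$ and with mixing density
$$
|D_2(\omega)/c_0|\le C\|D_2\|e^{-(v-v_0)\omega}.
$$
This mixture is analytic. Its unwanted frequencies $j\omega/k$ lie in $[\xi_0,2N\xi_0]$. On $[k\xi_0,(k+1)\xi_0)$ the map $\omega\mapsto j\omega/k$ has derivative at least $1/k$. The unwanted terms therefore have a density in frequency that is bounded in absolute value by
$$
C\|D_2\|\sum_{k\ge1}k\,e^{-(v-v_0)k\xi_0}\le C\|D_2\| .
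$$

For $\omega<\omega_0$, use Lemma 2(a) where $D_2>0$. Where $D_2<0$, use Lemma 2(b) with $\xi$ uniform on $[1,2]$. In both cases the mixing density is $|D_2(\omega)/c_0|$. Since $\xi$ is uniform, the unwanted terms have a density on $[1,2+\omega_0]$ bounded by $C\int_0^{\omega_0}|D_2|\le C\|D_2\|$.

We now have mass at most $C\|D_2\|$ and contrast $\mathcal C(D_2+E)$, where $|E|\le K\|D_2\|1_I$ for suitable $I$ and $K$. By hypothesis $0\le D_1-E\le2D_1$. Lemma 2(a) produces $\mathcal C(D_1-E)$ with mass bounded in terms of $D_1$. $\square$

### 4.2 Convolution Blocks and the Existence Theorem

The contrasts in Lemma 4 are bounded, whereas $\ell$ is not. A convolution block will supply the tails. Put
$$
|r|_*=\int|r'(t)|\log(e+|t|)\,dt .
$$

**Lemma 5.** *Let $r$ be even and continuously differentiable, with $|r|_*<\infty$.*

*(a) If $w$ is an even density with $|\hat w(\omega)|\le C_0e^{-v|\omega|}$, then $w*r\doteq\mathcal CD$ with $\|D\|\le CC_0|r|_*$.*

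*(b) If $r$ is holomorphic near the closure of $S_v$ and $|r(\cdot+iu)|_*\le\delta$ for $|u|\le v$, then $r\doteq\mathcal CD$ with $\|D\|\le C\delta$.*

**Proof:** Let $D_r(\omega)=-(\pi\omega)^{-1}\int r'(t)\sin\omega t\,dt$. From $|\sin\omega t|\le\min(1,\omega|t|)$ we get $\int_0^1|D_r|\le C|r|_*$, and $|D_r|\le|r|_*$ on $[1,\infty)$. Fourier inversion gives (a) with $D=\hat wD_r$. In (b), moving the contour to $\operatorname{Im}z=v$ gives $|D_r(\omega)|\le\delta e^{-v\omega}$ for $\omega\ge1$, and we take $D=D_r$. $\square$

**Lemma 6.** *Suppose that $\alpha>0$, or that $\alpha=0$ and $f$ is a non-normal density satisfying (A3). There are $\gamma>0$ and an analytic block $V$, possibly empty, whose contrast satisfies*
$$
\gamma\rho-\Gamma_V\doteq\mathcal C(D_1+D_2),\qquad\inf_ID_1>K\|D_2\|, \tag{5}
$$
*where $D_1\ge0$ is integrable with bounded support.*

**Proof:** It suffices to obtain (5) with an integrable $D_1$ satisfying $0\le D_1\le\gamma m_\alpha$. By Lemma 1(b), the part of such a $D_1$ beyond a large frequency has arbitrarily small norm and can be moved to $D_2$. For $\alpha>0$ we can therefore take $V$ empty, $\gamma=1$, $D_1=m_\alpha$ and $D_2=0$.

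Let $\alpha=0$. By (A3), $\ell'$ is bounded and has a limit $-a\le0$ at $+\infty$. In particular $\beta=0$. We take $V$ to be a convolution block.

*Case $a>0$.* Let $w\propto f^\gamma$ with $\gamma\le1$ small. Lemma 1(c) gives
$$
|w(t+iu)|\le C_0w(t)\quad(|u|\le v),\qquad C_0=f(iv)/f(0). \tag{6}
$$
So the block is analytic and $0<\hat w(\omega)\le C_0e^{-v|\omega|}$.

Put $r=\log(w*f)-\gamma f*\ell$ and $p_t(s)=f(s)w(t-s)/(w*f)(t)$. Then
$$
r'(t)=\gamma\int\{p_t(s)-f(s)\}\{\ell'(t-s)-\ell'(t)\}\,ds .
$$
Since $\ell'$ is bounded and $f(s)\le Ce^{-a|s|/2}$, for small $\gamma$ we have
$$
|p_t(s)-f(s)|\le C\gamma(1+|s|)e^{-a|s|/4}.
$$
By (A3), $\int|\ell'(t-s)-\ell'(t)|\log(e+|t|)\,dt\le C|s|\log(e+|s|)$. Hence $|r|_*=O(\gamma^2)$.

Now
$$
\gamma\ell-\Gamma_V\doteq\mathcal CD_1-w*r,\qquad D_1=\gamma(1-\hat w\hat f)m_0 .
$$
Here $\int D_1=\gamma\{\ell(0)-(w*f*\ell)(0)\}<\infty$, and $D_1\ge\gamma(1-\hat f)m_0\ge c\gamma$ on $I$. By Lemma 5(a), $-w*r\doteq\mathcal CD_2$ with $\|D_2\|=O(\gamma^2)$. A small $\gamma$ gives (5).

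*Case $a=0$.* Here $|\ell'(t)|\le C/(1+|t|)$, so $f(t/2)\le Cf(t)$. Fix $\gamma<1$ with $\gamma(1+\kappa)>1$. For $T\ge1$ put
$$
\ell_T(t)=\ell\big(\sqrt{T^2+t^2}\big),\qquad w=e^{\gamma\ell_T}/Z_T,\qquad Z_T=\int e^{\gamma\ell_T}\le\int f^\gamma .
$$
Passing from $\ell$ to $\ell_T$ replaces $\Pi(ds)$ by $e^{-sT^2}\Pi(ds)$. Thus $\ell_T\doteq\mathcal Cm^T$, where $0\le m^T\le m_0$ and $m^T\to0$ uniformly on $I$ as $T\to\infty$. The proof of Lemma 1 gives (6) and $\hat w>0$ again. With $r=\log(w*f)-\gamma\ell_T$,
$$
\gamma\ell-\Gamma_V\doteq\mathcal CD_1-w*r,\qquad D_1=\gamma(m_0-\hat wm^T).
$$
We have $\int D_1=\gamma\{\ell(0)-(w*\ell_T)(0)\}<\infty$, and $D_1\ge c$ on $I$ for all large $T$. By Lemma 5(a) it remains to show that $|r|_*\to0$.

Let $\tau=T+|t|$. Then $|\ell_T'(t)|\le C/\tau$ and $|\ell_T''(t)|\le C/\tau^2$, uniformly in $T$. For $|s|\le\tau/2$, the ratio $w(t-s)/w(t)$ is therefore bounded above and away from zero. In particular $w*f\ge cw$. Consider
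$$
(w*f)(t)\,r'(t)=\int\{w'(t-s)-\gamma\ell_T'(t)w(t-s)\}f(s)\,ds .
$$
The range $|s|\le\tau/2$ contributes at most
$$
Cw(t)\tau^{-2}\int_{|s|\le\tau/2}|s|f(s)\,ds\le Cw(t)\tau^{-1-\kappa}.
$$
On $|s|>\tau/2$, integrate the first term by parts. The boundary terms are at most $Cw(t)\tau^{-1-\kappa}$. The remaining integrals are at most $Cf(\tau)/\tau$, because $|f'(s)|+f(s)/\tau\le Cf(\tau)/\tau$ on this range and $\int w=1$. Since $w(t)\ge cf(\tau)^\gamma$, we obtain
$$
|r'(t)|\le C(T+|t|)^{-1-\min(\kappa,1-\gamma)}. \tag{7}
$$
Hence $|r|_*\to0$ as $T\to\infty$. $\square$

Let $w_h$ be the $N(0,h^2)$ density.

**Theorem 1.** *Assume (A1), (A2) and (Z), and let $\alpha\in[0,\infty)\setminus\{1,2,\dots\}$. If $\alpha=0$, assume (A3) as well.*

*(a) There is an analytic kernel satisfying (1) with a constant $M>0$ and $L=0$.*

*(b) Under (A3), for every sufficiently small $h$ this kernel can be chosen as the union of the Gaussian kernel $w_h(x-y)$, with mass $1-\epsilon_h$, and a remainder of mass $\epsilon_h=O(h)$.*

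**Proof:** For normal $f$ and $\alpha=0$ the Gaussian kernel itself works, since its contrast is a negative multiple of $t^2$. In all other cases, apply Lemma 4 to (5) and adjoin $V$. The resulting block has contrast $\gamma\rho$, which proves (a).

For (b) put $r=\rho-w_h*\Lambda(w_h*f)$. We claim that for some $\eta>0$,
$$
|r'(z)|\le Ch(1+|z|)^{-1-\eta} \tag{8}
$$
on a strip slightly wider than $S_v$. If $f$ is normal, $w_h*\Lambda(w_h*f)$ is a Gaussian function plus a constant. Its parameters are smooth in $h$, and it equals $\rho$ at $h=0$. So (8) holds.

Otherwise $\ell'$ is bounded on the strip. With $Z$ standard normal, define $q=O(h)$ by
$$
e^{q(z)}=\frac{(w_h*f)(z)}{f(z)}=E\,e^{\ell(z-hZ)-\ell(z)}=1+O(h).
$$
Differentiating and using (A3) gives
$$
|q'(z)|\le Ch/(1+|z|^2). \tag{9}
$$
We have
$$
\{\Lambda(w_h*f)\}'-\rho'=f^\alpha\{(e^{\alpha q}-1)\ell'+e^{\alpha q}q'\},\qquad\rho''=f^\alpha(\ell''+\alpha\ell'^2).
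$$
The terms containing $\ell'$ vanish if $\alpha=0$. If $\alpha>0$ then $|f^\alpha\ell'|\le C(1+|z|)^{-1-\alpha}$, since either $f$ decays exponentially or $\ell'=O(1/|z|)$. Therefore $\{\Lambda(w_h*f)\}'-\rho'$ and $\rho'-w_h*\rho'$ both obey the bound in (8). Convolution with $w_h$ preserves that bound, so (8) follows.

By Lemma 5(b), $r\doteq\mathcal CD^{(h)}$ with $\|D^{(h)}\|\le Ch$. Put $\delta=C_1h$. The inequality in (5) is strict, so for large $C_1$ Lemma 4 applies to $D_1$ and $D_2+D^{(h)}/\delta$. It gives a block $U$ whose mass is bounded uniformly in $h$. The union of the Gaussian block with $\delta V$ and $\delta U$ has mass $1+O(h)$ and contrast
$$
(\rho-r)+\delta\Gamma_V+\delta(\gamma\rho-\Gamma_V)+r=(1+\gamma\delta)\rho .
$$
Dividing $\nu$ by the mass completes the proof. $\square$

## 5 Non-Existence of $\alpha$-Transparent Kernels

We now show that both conditions used in the construction are necessary. The kernel is not assumed to have any translation structure.

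**Theorem 2.** *Assume (A1) and (A2). If $\alpha$ is a positive integer, or if (Z) fails, then no analytic kernel is $\alpha$-transparent.*

**Proof:** Suppose $W$ is analytic, with $\eta$ as in Definition 2, and satisfies (1). By Lemma 1(c), $F_x(\theta)=\int W(x,y)f(\theta-y)\,dy$ is holomorphic in $S_R$, and
$$
|F_x(\theta)|\le Cf(i\operatorname{Im}\theta). \tag{10}
$$
We claim that $U_x=F_x^{\alpha-1}F_x'$ is holomorphic in $S_R$ and bounded on each narrower strip, uniformly in $x$. For a positive integer $\alpha$ this follows from (10). If (Z) fails, then $\operatorname{Re}f>0$ on $S_R$, so $R<\infty$ by Liouville's theorem. Also $\operatorname{Re}F_x>0$, and the Schwarz lemma gives
$$
|F_x'(\theta)/F_x(\theta)|\le2/(R-|\operatorname{Im}\theta|). \tag{11}
$$
Together with (10), this proves the claim.

Hence $\Psi(\theta,z)=\int U_x(\theta)W(x,z)\,\nu(dx)$ is holomorphic on $S_R\times S_\eta$. Put $\Phi=-\partial_z\Psi$. For real arguments, (1) gives
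$$
\Phi(\theta,z)=M(\theta)\rho''(\theta-z). \tag{12}
$$
For real $y,y'$, the identity $\Phi(\theta,y)\rho''(\theta-y')=\Phi(\theta,y')\rho''(\theta-y)$ extends to all $\theta\in S_R$. For each such $\theta$ there is a real $y$ with $\rho''(\theta-y)\ne0$. Thus $M$ extends holomorphically to $S_R$, and (12) holds whenever $\theta\in S_R$, $z\in S_\eta$ and $\theta-z\in S_R$.

Suppose $R<\infty$. Choose $\theta_0\in S_R$ with $\operatorname{Im}\theta_0>R-\eta/2$ and $M(\theta_0)\ne0$. Then $\zeta\mapsto\Phi(\theta_0,\theta_0-\zeta)/M(\theta_0)$ continues $\rho''$ up to height $R+\eta/2$. Since $\rho$ is even, this contradicts Lemma 1(b).

Suppose $R=\infty$, so that $\alpha$ is a positive integer. Let $u=|\operatorname{Im}\theta|$. By (10) and Cauchy's estimates,
$$
|\Phi(\theta,z)|\le Cf\big(i(u+\eta/4)\big)^\alpha\qquad(|\operatorname{Im}z|\le\eta/2).
$$
Choose $z$ in this range with $\theta-z=\pm i(u+\eta/2)$. Lemma 1(c) gives $|\rho''(is)|\ge cf(is)^\alpha$ and $\frac d{ds}\ell(is)\ge cs$ for $s\ge0$. Therefore
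$$
|M(\theta)|\le C\left\{\frac{f(i(u+\eta/4))}{f(i(u+\eta/2))}\right\}^\alpha\le Ce^{-cu}.
$$
Liouville's theorem gives $M\equiv0$, a contradiction. $\square$

Theorems 1 and 2 together give our main result.

**Corollary 1.** *Assume (A1) and (A2), and also (A3) if $\alpha=0$. The location model has an analytic $\alpha$-transparent kernel if and only if $\alpha\notin\{1,2,\dots\}$ and $\operatorname{Re}f$ has a zero in $S_R$.* $\square$

In the principal examples, analyticity of the kernel can be dropped. We also show that ordinary convolution kernels never suffice for $\alpha>0$.

**Theorem 3.** *Assume (A1) and (A2).*

*(a) If $f$ is normal and $\alpha$ is a positive integer, no bounded kernel is $\alpha$-transparent.*

*(b) If (Z) fails and $\ell'$ has a pole at $iR$, no kernel is transparent.*

*(c) If $\alpha>0$, no kernel of the form $w(x-y)$ is $\alpha$-transparent.*

**Proof:** We keep the notation $F_x,U_x,\Psi$, with the second argument of $\Psi$ now real.

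(a) Take unit variance and write $\theta=t+iu$. Since $f(\theta-y)=e^{u^2/2}f(t-y)e^{-iu(t-y)}$, we have $|U_x(\theta)|\le C(1+|u|)e^{\alpha u^2/2}$. The Riemann–Lebesgue lemma and dominated convergence also give $\Psi(iu,y)=o(ue^{\alpha u^2/2})$ as $u\to\infty$. As in Theorem 2, the identity
$$
\Psi(\theta,y)-\Psi(\theta,y')=M(\theta)\{\rho'(\theta-y)-\rho'(\theta-y')\}
$$
extends to all complex $\theta$, with $M$ entire. Here $\rho'(z)=-cze^{-\alpha z^2/2}$. Taking $y=t-1$ and $y'\to\infty$ shows that $M$ is bounded, hence constant. Taking $\theta=iu$, $y=0$, $y'=1$ and $u\to\infty$ then gives $M=0$.

(b) Integrating (1) against $f_\theta$ shows that $L=0$. For each $T$, $\sup_{|t|\le T}f(t-y)$ is integrable in $y$. Hence $F_x$ is holomorphic in $S_R$ for almost all $x$, even if $W$ is unbounded, and (11) holds. As before, $M$ extends to $S_R$, and
$$
M(t+iu)\,\ell'(iu)=\int U_x(t+iu)W(x,t)\,\nu(dx).
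$$
By (11) and the pole of $\ell'$, $M$ is bounded on a strip adjoining the line $\operatorname{Im}\theta=R$.

We use the theorems of Fatou and Riesz: a bounded holomorphic function that is not identically zero has nonzero nontangential limits almost everywhere (Duren, 1970, Chapters 1–2). Applied to $1/(1+F_x)$ and $F_x/(1+F_x)$, they show that $\log F_x$ has finite nontangential limits almost everywhere. Cauchy's estimate then gives $(R-u)U_x(t+iu)\to0$ as $u\uparrow R$, for almost all $t$. By Fubini's theorem and dominated convergence, $M(t+iu)\to0$ for almost all $t$. Hence $M\equiv0$.

(c) Put $\check w(t)=w(-t)$. The derivative of $\Lambda(w*f)$ is bounded; for $\alpha<1$ this follows from $|w*f'|\le\sup|\rho'|\,(w*f)^{1-\alpha}$. We may therefore integrate (1) in $y$ at $\theta=0$. Both $f$ and $w*f$ vanish at infinity, so
$$
\check w*(w*f)^\alpha=Mf^\alpha .
$$
Integration against $f$ gives $\int(w*f)^{1+\alpha}=M\int f^{1+\alpha}$. The strict Jensen inequality yields $0<M<1$.

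If $\alpha\ge1$, Jensen's inequality also gives $\check w*w*f\le M^{1/\alpha}f$. This is impossible, since both densities integrate to one. If $\alpha<1$, it gives $\check w*w*f^\alpha\le Mf^\alpha$. Iterating $j$ times and evaluating at zero,
$$
\alpha\int_0^\infty|\hat w|^{2j}m_\alpha\,d\omega\le M^jf(0)^\alpha .
$$
This fails for large $j$, because $|\hat w|^2>(1+M)/2$ near the origin. $\square$

**Remark 1.** Suppose both $\mu$ and $\sigma$ are unknown in the normal model, and $\alpha>0$. The definition of Ghosh and Basu (2017) then requires $L$ and the $\sigma$-column of the nonsingular matrix $M$ to be constant. For a bounded kernel, (2) gives $u_\theta^{\alpha*}=O(1/\sigma)$. At $y=\mu$, however, $f_\theta^\alpha u_\theta=(0,-c\sigma^{-1-\alpha})^T$. Letting $\sigma\to0$ forces that column to vanish. So this model has no bounded $\alpha$-transparent kernel.

## 6 Asymptotic Efficiency and Breakdown at a Fixed Bandwidth

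For the kernels of Theorem 1, the conclusions that Ghosh and Basu (2017) drew from $\alpha$-transparency become available. At $\lambda=0$, the smoothed estimating equation coincides in every sample with the density power divergence equation of Basu et al. (1998). For every $\lambda$, smoothing leaves the influence function at the model unchanged.

We give a direct proof of full efficiency for the Hellinger distance, which corresponds to $\alpha=0$ and $\lambda=-\frac12$. The estimator $\hat\theta_n$ maximizes $H_n(\theta)=\int(g_n^*f_\theta^*)^{1/2}d\nu$. The argument follows Beran (1977), and the breakdown bound follows Simpson (1987).

**Theorem 4.** *Let $f$ be non-normal and satisfy (A1)–(A3) and (Z), with Fisher information $\mathcal I$. Use the kernel of Theorem 1(b) with $\alpha=0$ and $h$ fixed. Under $f_{\theta_0}$, a maximizer $\hat\theta_n$ exists with probability tending to one, and*
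$$
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\mathcal I\sqrt n}\sum_{i=1}^nu_{\theta_0}(X_i)+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ N(0,\mathcal I^{-1}).
$$
*The breakdown point of the corresponding functional at the model is at least*
$$
\frac{(1-\epsilon_h)^2}{1+(1-\epsilon_h)^2}=\frac12-O(h).
$$

**Proof:** Since $\ell'$ and $\ell''$ are bounded, so are $\tilde u_\theta$ and $\partial_\theta\tilde u_\theta$. Hence $s_\theta=(f_\theta^*)^{1/2}$ is twice continuously differentiable in $L^2(\nu)$. We omit the subscript at $\theta_0$. With $\bar W=\sup W$ we have $\operatorname{Var}g_n^*\le\bar Wf^*/n$, and so
$$
E\big(\sqrt{g_n^*}-s\big)^2\le\min(2f^*,\bar W/n). \tag{13}
$$
Thus $\sqrt{g_n^*}\to s$ in $L^2(\nu)$ in probability, and $H_n$ converges uniformly to $H(\theta)=\int ss_\theta\,d\nu$. The Gaussian part of the kernel ensures that $\sup_{|\theta-\theta_0|\ge\delta}H(\theta)<1$ for every $\delta>0$, and that $\limsup_{|\theta|\to\infty}H(\theta)\le\epsilon_h$. Existence and consistency follow.

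Along any sequence tending to $\theta_0$ in probability, $H_n''$ converges to
$$
-\tfrac14\int\tilde u^2f^*d\nu=-\tfrac14E\big[u^{0*}(X_1)u(X_1)\big]=-\tfrac14M\mathcal I .
$$
Transparency also gives
$$
4H_n'(\theta_0)=\frac Mn\sum_{i=1}^nu(X_i)-\int\big(\sqrt{g_n^*}-s\big)^2\tilde u\,d\nu .
$$
After multiplication by $\sqrt n$, the bound (13) tends to zero and is at most $(2\bar Wf^*)^{1/2}$. The last integral is therefore $o_P(n^{-1/2})$, provided $\int\sqrt{f^*}\,|\tilde u|\,d\nu<\infty$.

This holds on the periodic part, where $\nu$ is finite. On the two convolution parts, consider the cases in the proof of Lemma 6. If $a>0$, then $f^*$ has exponential tails. If $a=0$, then (7) and (9) give $|\tilde u(x)|\le C/(1+|x|)$, and the Cauchy–Schwarz inequality applies. A Taylor expansion of $H_n'$ now gives the first assertion.

Under any contamination of proportion $\varepsilon$, the population criterion is at least $\sqrt{1-\varepsilon}$ at $\theta_0$. At $\theta$ it is at most $\sqrt{1-\varepsilon}\,H(\theta)+\sqrt\varepsilon$. Its maximizers therefore stay in a fixed bounded set whenever $\sqrt\varepsilon<(1-\epsilon_h)\sqrt{1-\varepsilon}$. $\square$

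## 7 Examples

Since $\operatorname{Re}f=|f|\cos(\operatorname{Im}\ell)$, condition (Z) says that $|\operatorname{Im}\ell|$ reaches $\pi/2$ in $S_R$. In each example below, (A2) and (A3) follow by direct differentiation.

**Normal model.** Here $R=\infty$ and $\operatorname{Im}\ell$ is unbounded, so (Z) holds.

**Student's model with $d$ degrees of freedom.** Up to scale, $f\propto(1+t^2)^{-(d+1)/2}$ and $R=1$. On $S_1$ the argument of $1+z^2$ takes exactly the values in $(-\pi/2,\pi/2)$. So (Z) holds if and only if $d>1$.

**Powers of the hyperbolic secant.** Let $f\propto(\cosh t)^{-s}$. The product formula for $\cosh$ gives (A1), and $R=\pi/2$. The argument of $\cosh(t+iv)$ is $\arctan(\tanh t\tan v)$, so (Z) holds if and only if $s>1$. The logistic model is the case $s=2$.

**Hyperbolic model.** Let $f\propto\exp(-a\sqrt{1+t^2})$, so that $R=1$. We have $|\operatorname{Im}\sqrt{1+z^2}|\le|\operatorname{Im}z|$, with equality in the limit $\operatorname{Re}z\to\infty$. So (Z) holds if and only if $a>\pi/2$.

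Corollary 1 gives the following classification.

| Location model | Values of $\alpha$ with an analytic $\alpha$-transparent kernel |
|---|---|
| Normal | all $\alpha\notin\{1,2,\dots\}$ |
| Logistic | all $\alpha\notin\{1,2,\dots\}$ |
| Student, $d>1$ | all $\alpha\notin\{1,2,\dots\}$ |
| Hyperbolic, $a>\pi/2$ | all $\alpha\notin\{1,2,\dots\}$ |
| Student, $d\le1$ (including Cauchy) | none |
| Hyperbolic secant | none |
| Hyperbolic, $a\le\pi/2$ | none |

By Theorem 3(a), the first row is unchanged if all bounded kernels are allowed, as in Ghosh and Basu (2017). By Theorem 3(b), the hyperbolic secant model and the Student models with $d\le1$ have no transparent kernel even among unbounded or discontinuous ones.

## 8 Concluding Remarks

Within the class studied here, transparency is decided by whether mixtures of the model can vanish inside its strip of analyticity. If they cannot, the doubly smoothed score extends to a wider strip than the score itself, and the two cannot be proportional. If they can, the zero creates harmonics strong enough to cancel the effect of smoothing exactly. Positive integer values of $\alpha$ are exceptional because an integer power has no singularity at a zero.

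Our criterion concerns a scalar location parameter with known scale, and existence at $\alpha=0$ uses the tail condition (A3). We do not know the corresponding criterion for asymmetric or multivariate models. We have also not optimized the constants in Theorem 1, and the finite sample behaviour of the new kernels remains to be studied.
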